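\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\se}{\mathfrak{se}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}

\title{Bending of $\R^n$ by smooth isometric embeddings and linear separability of datasets in $\R^{2n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
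Disjoint compact sets in $\R^n$ can always be made linearly separable by an embedding into $\R^{n+1}$. We ask how many dimensions are needed if the embedding may bend the space but must preserve the length of every curve. For smooth embeddings the answer is exactly $2n$. We prove that every continuous function on a compact subset of $\R^n$ is uniformly approximated by a multiple of one coordinate of a smooth isometric embedding $\R^n\to\R^{2n}$. The isometry equations in this dimension are overdetermined for $n\ge4$, and the general approximation theorems for smooth isometric maps require about $n^2/2$ dimensions.

We also show that in $\R^{4n+2}$ any two datasets at distance $d$ can be separated by a smooth isometric embedding with margin of order $d/n^3$, whatever their shape. As an application, $2n$ is the least output dimension in which asymptotically isometric neural networks with bounded second derivatives can separate all compact datasets.
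\end{abstract}

\section{Introduction}\label{sec:intro}
A feature map is useful for classification when it turns entangled classes into linearly separable ones. Yang, Zhou and Zhou \cite[Question 3]{yang} asked for the least dimension in which an embedding of $\R^n$ can do this, and showed that $n+1$ always suffices. Their embeddings lift the classes to different heights, which stretches the space between them. Their last example, the Swiss Roll, is a different kind of deformation: a flat sheet that has been bent without any stretching. Putting the two side by side leads to the following questions.

\begin{question}\label{q:dim}
What is the least $m$ such that, for all mutually disjoint compact sets $K_1,\dots,K_l\subset\R^n$, some smooth \emph{isometric} embedding $E:\R^n\to\R^m$ makes $E(K_1),\dots,E(K_l)$ linearly separable?
\end{question}

\begin{question}\label{q:margin}
With $m=O(n)$, can such an embedding separate two sets by a margin that depends only on $n$ and on the distance between them?
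\end{question}

An embedding retains the topology of the data space, while an isometric embedding also retains lengths, angles, volumes and hence probability densities. Isometry is a standard hypothesis in manifold learning \cite{donoho}. It also appears in the training of deep neural networks (DNNs), where one tries to keep all singular values of the Jacobian close to $1$ \cite{pennington}.

The difficulty is that an isometric map $\R^n\to\R^m$ must satisfy $n(n+1)/2$ differential equations in $m$ unknown functions. For $C^1$ maps this count is irrelevant, by the theorem of Nash and Kuiper \cite{nash54,kuiper}. For smooth maps, the general approximation theorems of Nash and Gromov \cite{nash56,gromov86,gromov22} need more unknowns than equations, and so give a bound for $m$ that is quadratic in $n$. Classical arguments going back to Tompkins \cite{tompkins} give the lower bound $2n$.

Our main result is that the answer to Question \ref{q:dim} is $m=2n$ for every $n$ (Theorems \ref{thm:height} and \ref{thm:dimension}). The new part is the upper bound. The embeddings we construct also change straight-line distances by at most an absolute constant factor. We answer Question \ref{q:margin} affirmatively with $m=4n+2$ (Theorem \ref{thm:margin}). To our knowledge, neither question has been considered before.

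Section \ref{sec:prelim} fixes the terminology. Section \ref{sec:bending} constructs isometric embeddings into $\R^{2n}$ with one coordinate prescribed approximately and up to scale. Section \ref{sec:separability} compares this with earlier work, answers the two questions, and gives the application to DNNs.

\section{Preliminaries and Notation}\label{sec:prelim}
Throughout, smooth means $C^\infty$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $e_1,\dots,e_n$ is the standard basis. For a closed interval $I$, we write $\pi_I:\R\to I$ for the nearest-point projection.

\subsection{Isometric maps and separability}
\begin{definition}[Isometric map]
A $C^1$ map $E$ from a region of $\R^n$ to $\R^m$ is \textbf{isometric} if $DE^{\mathsf T}DE$ is the identity matrix at every point. Equivalently, $E$ preserves the lengths of curves. It is of class $C^{1,1}$ if $DE$ is Lipschitz.
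\end{definition}

If $E$ is isometric, so is its \textbf{rescaling} $x\mapsto E(\lambda x)/\lambda$ for every $\lambda>0$.

\begin{definition}[Linear separability]
Sets $S_1,\dots,S_l\subset\R^m$ are \textbf{linearly separable with margin} $\mu>0$ if there is a unit vector $w$ such that $\langle w,y'-y\rangle\ge\mu$ whenever $y\in S_i$, $y'\in S_j$ and $i<j$. They are \textbf{linearly separable} if this holds for some $\mu>0$.
\end{definition}

\begin{definition}[Separation dimension]
For a regularity class $\mathcal C$, the \textbf{separation dimension} $m(n,\mathcal C)$ is the least $m$ with the following property. For every closed ball $B\subset\R^n$ and all mutually disjoint compact sets $K_1,\dots,K_l\subset B$, some isometric embedding $B\to\R^m$ of class $\mathcal C$ makes their images linearly separable.
\end{definition}

Our lower bound will use only the ball $B$, whereas our smooth embeddings will be defined on all of $\R^n$.

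\subsection{Fields of rigid motions}
We represent the group $SE(n)$ of orientation-preserving rigid motions, and its Lie algebra $\se(n)$, by $(n+1)\times(n+1)$ matrices in the usual way. The linear part of $g\in SE(n)$ is denoted by $\rot g$. We write
\[
T=\begin{pmatrix}0&e_1\\0&0\end{pmatrix}\in\se(n),\qquad\text{so that}\qquad e^{sT}v=v+se_1 .
\]

\begin{definition}[Motion field]
Let $Q=[0,1]^n$. A \textbf{motion field} is a continuous map $G:Q\to SE(n)$. We extend it to $\R^n$ by composing with the nearest-point projection onto $Q$.
\end{definition}

Motion fields lie in the Banach algebra of continuous matrix functions on $Q$, with the uniform norm. Products, exponentials and brackets are taken pointwise. For example, if $h\in C(Q)$, then $e^{hT}$ is the field whose value at $y$ is the translation by $h(y)e_1$.

\section{Bending of $\R^n$ by Isometric Embeddings}\label{sec:bending}
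The construction has three steps. We first fold each coordinate axis into a serpentine curve in its own plane. We then insert a small ripple along a straight piece of the $p$-th serpentine, which moves everything beyond it rigidly. Many such ripples produce a rigid motion that varies with $x_p$. Finally, commutators of these motions produce a translation that depends on all the variables. Different ripples in direction $p$ have disjoint supports, so they can all use the same extra coordinate. This is why the dimension stays at $2n$.

We assume $n\ge2$ until Theorem \ref{thm:height}. The first lemma provides the serpentine.

\begin{lemma}\label{lem:serpentine}
There are a smooth unit-speed curve $\gamma=(\tau,\zeta):\R\to\R^2$ and a constant $c_0\in(0,\frac12]$ such that
\begin{enumerate}
\item $|\tau|\le5$ everywhere;
\item for $j\in\Z$, on the interval $|s-10j|\le3$ the function $\zeta$ is constant and $\tau(s)=(-1)^j(s-10j)$;
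\item $|\gamma(s)-\gamma(s')|\ge2c_0|s-s'|$ for all $s,s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth even function $\vartheta:\R\to[0,\pi]$ with $\vartheta(s+10)=\pi-\vartheta(s)$, such that $\vartheta=0$ on $[-3,3]$ and $0<\vartheta<\pi$ on $(3,7)$. Put $\gamma(s)=\int_0^s(\cos\vartheta,\sin\vartheta)$. Since $\cos\vartheta$ is odd about each point $10j+5$, we have $\tau(10j)=0$. This gives (1) and (2).

The function $\zeta$ is strictly increasing outside the intervals in (2), and $\tau$ is injective on each of them. Hence $\gamma$ is injective. The ratio $|\gamma(s)-\gamma(s')|/|s-s'|$, extended by $1$ on the diagonal, is therefore continuous and positive. It is unchanged when both variables are shifted by $10$, and it tends to $\zeta(10)/10>0$ as $|s-s'|\to\infty$. This gives (3).
\end{proof}

We apply $\tau$ and $\zeta$ to vectors componentwise. Then
\[
F_0(x)=(\tau(x),\zeta(x))\in\R^n\times\R^n
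\]
is isometric and satisfies $|F_0(x)-F_0(x')|\ge2c_0|x-x'|$. We call the slabs
\[
W_{p,j}=\{x\in\R^n:|x_p-10j|\le3\},\qquad j\in\Z,
\]
the \textbf{windows} in direction $p$. The coordinate $\zeta(x_p)$ of $F_0$ is constant on each of them, which leaves room for a ripple. The ripple is a piece of a cone, and it rotates one side of a window relative to the other.

\begin{lemma}\label{lem:ripple}
Let $R>1$, $\Omega=\{v\in\R^n:|v|<R\}$ and $1\le p\le n$. There is an $X_p\in\se(n)$ with $[X_p,[X_p,T]]=-T$ and the following property. For every sufficiently small $t\ne0$ there is a smooth isometric map $(g_t,\beta_t):\Omega\to\R^n\times\R$ such that
\begin{enumerate}
\item $(g_t,\beta_t)(v)=(v,0)$ if $\sgn(t)\,v_p\le-1$;
\item $(g_t,\beta_t)(v)=(e^{tX_p}v,0)$ if $\sgn(t)\,v_p\ge1$;
\item $(g_t,\beta_t)\to(\mathrm{id},0)$ as $t\to0$, uniformly on $\Omega$ together with the first derivatives.
\end{enumerate}
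\end{lemma}

\begin{proof}
Choose $q\ne p$ with $1\in\{p,q\}$, and introduce polar coordinates by
\[
(v_p,\ v_q+2R)=r(\sin\varphi,\cos\varphi).
\]
On $\Omega$ we have $R<r<3R$ and $|\varphi|<\pi/2$. If $\pm v_p\ge1$, then $\pm\varphi>\varphi_0:=1/(3R)$. Let $e^{tX_p}$ be the rotation $\varphi\mapsto\varphi-t$, which fixes $r$ and the other $n-2$ coordinates. The linear part $J$ of $X_p$ satisfies $J^2e_1=-e_1$. The bracket of $X_p$ with the infinitesimal translation by a vector $v$ is the infinitesimal translation by $Jv$. Thus $[X_p,[X_p,T]]=-T$.

Fix a nonzero smooth function $\chi$ with compact support in $(-\varphi_0,\varphi_0)$. For small $\alpha>0$ define $\omega$ by
\[
\omega'=\frac{\sqrt{1-\alpha^2\chi'^2}}{\cos(\alpha\chi)},\qquad \omega(\varphi)=\varphi\quad\text{for }\varphi\le-\varphi_0 .
\]
The curve
\[
c(\varphi)=\bigl(\cos(\alpha\chi)\sin\omega,\ \cos(\alpha\chi)\cos\omega,\ \sin(\alpha\chi)\bigr)
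\]
lies on the unit sphere and has unit speed. Hence the map $(r,\varphi)\mapsto rc(\varphi)$ induces the Euclidean metric $dr^2+r^2d\varphi^2$. For $\varphi\ge\varphi_0$ we have $\omega(\varphi)=\varphi-t(\alpha)$, where
\[
t(\alpha)=\int(1-\omega')=\frac{\alpha^2}{2}\int(\chi'^2-\chi^2)+O(\alpha^4).
\]
The last integral is positive by the Poincar\'e inequality, since $2\varphi_0<1$. So every small $t>0$ equals $t(\alpha)$ for some $\alpha$, with $\alpha\to0$ as $t\to0$.

For such $t$, obtain $g_t(v)$ from $v$ by replacing $(v_p,v_q+2R)$ with the first two components of $rc(\varphi)$, and let $\beta_t(v)$ be the third component. This map is isometric and satisfies (1)--(3). For $t<0$, take $(g_t,\beta_t)=(e^{tX_p}g_{-t},\beta_{-t})$.
\end{proof}

The next definition records the combined effect of many ripples.

\begin{definition}[Realizable field]\label{def:model}
An \textbf{$(\epsilon,N,\lambda)$-model} of a motion field $G$ is a smooth isometric map $F=(u,z):\R^n\to\R^n\times\R^n$ such that
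\begin{enumerate}
\item[(M1)] for all $x\in\R^n$, each of
\[
|u(x)-G(x/\lambda)\tau(x)|,\qquad \|Du(x)-(\rot G(x/\lambda))D\tau(x)\|,\qquad \|Dz(x)-D\zeta(x)\|
\]
is at most $\epsilon$;
\item[(M2)] for each $p$, there are at most $N$ windows $W_{p,j}$ on which $z_p$ is not constant.
\end{enumerate}
The field $G$ is \textbf{realizable} if for every $\epsilon>0$ there is an $N$ such that $(\epsilon,N,\lambda)$-models of $G$ exist for all sufficiently large $\lambda$. The set of realizable fields is denoted by $\cR$.
\end{definition}

It matters that $N$ does not depend on $\lambda$: enlarging $\lambda$ then supplies as many unused windows as we wish. The identity field belongs to $\cR$, with model $F_0$. The set $\cR$ is closed under uniform limits, because $\tau$ and $D\tau$ are bounded. It is also closed under left multiplication by a constant $g\in SE(n)$, because we may replace $u$ by $gu$.

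A ripple can be inserted in a window only if the image of the window has not drifted too far. To express this, fix $R>5\sqrt n$ and a closed interval $I\subset[0,1]$ of positive length. Put $I_1=I$ and $I_p=[0,1]$ for $p\ge2$. Let $\cU(R,I)$ be the set of motion fields $G$ such that, for all $y\in Q$, $v\in[-5,5]^n$ and $1\le p\le n$,
\begin{equation}\label{eq:U}
|G(y)v|<R,\qquad\text{and}\qquad |(G(y)v)_p-v_p|<1\quad\text{if } y_p\in I_p .
\end{equation}
By compactness, this is an open subset of the space of motion fields. With $X_p$ given by Lemma \ref{lem:ripple} for this $R$, define
\[
Y_p(y)=\pi_{I_p}(y_p)\,X_p .
\]

\begin{lemma}\label{lem:onevariable}
If $G\in\cR\cap\cU(R,I)$, then $e^{sY_p}G\in\cR$ for all $s\in\R$ and $1\le p\le n$.
\end{lemma}

\begin{proof}
Write $X=X_p$ and $I_p=[a,b]$, and assume $s\ne0$. Since the factor $e^{saX}$ is constant, it suffices to realize
\[
\tilde G(y)=e^{\theta(y_p)X}G(y),\qquad \theta=s(\pi_{I_p}-a).
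\]
Take $\epsilon\in(0,1)$ so small that $|G(y)v|+\epsilon<R$ for all $y,v$ in \eqref{eq:U}, and let $N$ correspond to $G$ and $\epsilon$. Divide $[a,b]$ into $k$ equal intervals, where $k$ is large and will be chosen independently of $\lambda$. Put $t=s(b-a)/k$.

For large $\lambda$, let $F=(u,z)$ be an $(\epsilon,N,\lambda)$-model of $G$. Then $u$ takes values in $\Omega$. If $\lambda$ is large enough, the slab in which $x_p/\lambda$ belongs to the $i$-th interval contains more than $N$ windows $W_{p,j}$ with $(-1)^j=\sgn t$. By (M2), we can choose one of them, $V_i$, on which $z_p$ is constant. By Lemma \ref{lem:serpentine}(2), (M1) and \eqref{eq:U},
\begin{equation}\label{eq:faces}
\sgn(t)\,u_p<-1\ \text{ on the lower face of }V_i,\qquad \sgn(t)\,u_p>1\ \text{ on its upper face}.
\end{equation}
Let $C_0,\dots,C_k$ be the components of $\R^n\setminus(V_1\cup\dots\cup V_k)$, in order of increasing $x_p$. Define
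\[
\tilde F=(\tilde u,\tilde z)=
\begin{cases}
\bigl(e^{itX}u,\ z\bigr)&\text{on }C_i,\quad 0\le i\le k,\\[2pt]
\bigl(e^{(i-1)tX}g_t(u),\ z+\beta_t(u)e_p\bigr)&\text{on }V_i,\quad 1\le i\le k.
\end{cases}
\]
By \eqref{eq:faces} and Lemma \ref{lem:ripple}, the two formulas agree near each face, so $\tilde F$ is smooth. It is isometric on each $C_i$. On $V_i$ we have $dz_p=0$, and therefore
\[
|d\tilde F|^2=|d(g_t\circ u)|^2+|d(\beta_t\circ u)|^2+|dz|^2=|du|^2+|dz|^2=|dx|^2 .
\]
The function $z_p$ has changed only on $k$ windows, and the other components of $z$ have not changed. Hence (M2) holds with $N+k$ in place of $N$.

It remains to check (M1). Write $\theta$ for $\theta(x_p/\lambda)$. We have $|\theta-it|\le|t|$ on $C_i$ and $|\theta-(i-1)t|\le|t|$ on $V_i$. Moreover $|u|<R$ and $\|Du\|\le1$. By Lemma \ref{lem:ripple}(3), the quantities
\[
|\tilde u-e^{\theta X}u|,\qquad \|D\tilde u-(\rot e^{\theta X})Du\|,\qquad \|D\tilde z-Dz\|
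\]
are bounded everywhere by a number that is independent of $F$ and $\lambda$ and tends to $0$ with $t$. Choose $k$ so that this number is at most $\epsilon$. Since $e^{\theta X}$ preserves distances, $\tilde F$ is a $(2\epsilon,N+k,\lambda)$-model of $\tilde G$.
\end{proof}

We now pass from one variable to several. The idea that commutators multiply functions of separate variables is familiar from Barrington's theorem \cite{barrington} and from ensemble control \cite{likhaneja}. The closure argument in the next proof is a standard one in geometric control theory \cite{jurdjevic}.

\begin{lemma}\label{lem:brackets}
Let $h,\tilde h\in C(Q)$ be such that $e^{hT}$ and $e^{\tilde hT}$ belong to $\cU(R,I)$. Suppose that $\tilde h-h$ is a function of $(\pi_I(y_1),y_2,\dots,y_n)$. If $e^{hT}\in\cR$, then $e^{\tilde hT}\in\cR$.
\end{lemma}

\begin{proof}
Write $\cU=\cU(R,I)$. Let $\mathfrak L$ be the set of continuous maps $Y:Q\to\se(n)$ with the following property: whenever $G\in\cR$, $s\in\R$, and the arc $\{e^{rsY}G:0\le r\le1\}$ lies in $\cU$, we have $e^{sY}G\in\cR$. The set $\mathfrak L$ contains the constant maps. By Lemma \ref{lem:onevariable}, it contains $Y_1,\dots,Y_n$.

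We claim that $\mathfrak L$ is a closed Lie algebra. It is closed under real multiples by definition, so it suffices to treat $s=1$ when checking limits, sums and brackets. An arc in $\cU$ is compact, and hence $\cU$ contains all motion fields within some positive distance of it.

If $Z_k\in\mathfrak L$ and $Z_k\to Z$, then the arcs of $Z_k$ starting at $G$ converge uniformly to the arc of $Z$. If the latter lies in $\cU$, so do the former for large $k$. As $\cR$ is closed, $Z\in\mathfrak L$.

Now let $Y,Z\in\mathfrak L$. Taylor expansion and telescoping in the Banach algebra give, uniformly in $j$,
\begin{align*}
\bigl(e^{Y/k}e^{Z/k}\bigr)^j&=e^{j(Y+Z)/k}+O(1/k),&&0\le j\le k,\\
\bigl(e^{Y/k}e^{Z/k}e^{-Y/k}e^{-Z/k}\bigr)^j&=e^{j[Y,Z]/k^2}+O(1/k),&&0\le j\le k^2.
\end{align*}
Suppose that the arc of $Y+Z$, or of $[Y,Z]$, starting at $G\in\cR$ lies in $\cU$. Apply the factors of the corresponding product to $G$ one at a time. Each factor traces a short arc within $O(1/k)$ of the given arc, hence inside $\cU$ for large $k$. By induction, all the resulting fields belong to $\cR$. Letting $k\to\infty$ shows that $Y+Z$ and $[Y,Z]$ belong to $\mathfrak L$. This proves the claim.

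It follows that $\{w\in C(Q):wT\in\mathfrak L\}$ is a closed linear space containing the constants. It is closed under multiplication by each $\pi_{I_p}(y_p)$, because
\[
[Y_p,[X_p,wT]]=-\pi_{I_p}(y_p)\,w\,T .
\]
By the Weierstrass approximation theorem, it contains $\tilde h-h$. For fields of the form $e^{wT}$, the conditions \eqref{eq:U} are convex in $w$. So the arc $e^{r(\tilde h-h)T}e^{hT}$, $0\le r\le1$, lies in $\cU$, and its endpoint belongs to $\cR$.
\end{proof}

To be visible against the serpentine, the translation must be much larger than $\tau$. Condition \eqref{eq:U}, however, requires it to be small wherever a ripple in direction $1$ is being inserted. We meet both requirements by sweeping across $Q$ in the first variable, keeping the current slab almost in place while the finished part moves away. This gives the main result of the section.

\begin{theorem}\label{thm:height}
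Let $n\ge1$, let $K\subset\R^n$ be compact, let $f:K\to\R$ be continuous, and let $\epsilon>0$. There are a smooth isometric embedding $E=(E_1,\dots,E_{2n}):\R^n\to\R^{2n}$ and a number $\Lambda>0$ such that
\[
|\Lambda E_1(x)-f(x)|<\epsilon\qquad\text{for all }x\in K.
\]
Moreover, with the absolute constant $c_0$ of Lemma \ref{lem:serpentine},
\begin{equation}\label{eq:bilip}
c_0|x-x'|\le|E(x)-E(x')|\le|x-x'|\qquad\text{for all }x,x'\in\R^n .
\end{equation}
\end{theorem}

\begin{proof}
If $n=1$, we may assume by approximation that $f$ is smooth and compactly supported on $\R$. Then $E(x)=\bigl(f(x)/\Lambda,\int_0^x\sqrt{1-f'^2/\Lambda^2}\bigr)$ works for large $\Lambda$.

Let $n\ge2$. After translating and rescaling, we may assume that $K$ lies in the interior of $Q$. Extend $f$ continuously to $Q$ so that it vanishes on $\partial Q$, and put $\tilde f=7f/\epsilon$. Write $y=(y_1,y')$ and define
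\[
h_a(y)=\tilde f(\min\{y_1,a\},y')-\tilde f(a,y'),\qquad 0\le a\le1 .
\]
Then $h_0=0$ and $h_1=\tilde f$. Put $R=5\sqrt n+2\max|\tilde f|+1$. Divide $[0,1]$ into finitely many closed intervals so short that $|\tilde f(s,y')-\tilde f(s',y')|<1$ for all $y'$ whenever $s$ and $s'$ lie in the same interval.

Let $I=[a,b]$ be one of them. For $y_1\in I$ we have $h_a(y)=0$ and $|h_b(y)|<1$. Translations along $e_1$ do not affect the other coordinates, so $e^{h_aT}$ and $e^{h_bT}$ belong to $\cU(R,I)$. Furthermore,
\[
h_b(y)-h_a(y)=\tilde f(\pi_I(y_1),y')-\tilde f(b,y').
\]
By Lemma \ref{lem:brackets}, if $e^{h_aT}$ is realizable, then so is $e^{h_bT}$. Starting from the identity field and going through the intervals in order, we obtain $e^{\tilde fT}\in\cR$.

Take a $(c_0/2,N,\lambda)$-model $F=(u,z)$ of $e^{\tilde fT}$. The linear part of this field is the identity, so (M1) gives $\|DF-DF_0\|\le c_0$ on $\R^n$. Hence
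\[
|F(x)-F(x')|\ge|F_0(x)-F_0(x')|-c_0|x-x'|\ge c_0|x-x'| .
\]
Since $F$ is isometric, it is also $1$-Lipschitz. Thus $E(x)=F(\lambda x)/\lambda$ satisfies \eqref{eq:bilip}, and in particular it is an embedding. Finally, (M1) and $|\tau(\lambda x_1)|\le5$ give $|u_1(\lambda x)-\tilde f(x)|\le6$ on $Q$. With $\Lambda=\lambda\epsilon/7$, this reads $|\Lambda E_1-f|\le6\epsilon/7$.
\end{proof}

\section{Linear separability by isometric embeddings}\label{sec:separability}
Without a metric constraint, dimension $n+1$ suffices for separation, both by embeddings \cite[Theorem 3.6]{yang} and by narrow DNNs \cite{hanin,yang,renlim}. For isometric maps, the closest earlier results concern the approximation of maps that shorten all lengths. The basic one is due to Nash \cite{nash54} and Kuiper \cite{kuiper}, and we use it in the following form.

\begin{theorem}[Nash--Kuiper]\label{thm:nk}
Let $B\subset\R^n$ be a closed ball. Every smooth embedding $E:B\to\R^{n+1}$ with $\|DE\|<1$ is a uniform limit of $C^1$ isometric embeddings.
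\end{theorem}

Lewicka and Li \cite{lewicka} recently obtained approximation by $C^{1,\alpha}$ isometric immersions in every codimension; in $\R^{2n}$ their range is $\alpha<1/(n+2)$. For smooth isometric immersions of a ball, Gromov \cite[1.H]{gromov22} requires $m\ge n(n+1)/2+n+1$. Surfaces are exceptional, since Poznyak \cite{poznyak} and Gromov \cite{gromov86} constructed flexible isometric immersions of discs in $\R^4$. The case $n=2$ of Theorem \ref{thm:height} is therefore close to known results. These approximation theorems control all coordinates of the map. Theorem \ref{thm:height} controls only one, and only up to scale, but that is all a linear classifier needs.

For the lower bound we use the following maximum principle. Its algebraic part is the classical argument of Tompkins, Chern--Kuiper and Otsuki \cite{tompkins,chernkuiper,otsuki}. We include a proof, using Alexandrov's contact set, in order to cover $C^{1,1}$ maps.

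\begin{lemma}\label{lem:max}
Let $B\subset\R^n$ be a closed ball, and let $E:B\to\R^m$ be an isometric map of class $C^{1,1}$, where $m<2n$. For every $w\in\R^m$, the function $h=\langle w,E\rangle$ attains its maximum on $\partial B$.
\end{lemma}

\begin{proof}
The second derivative $A=D^2E$ exists and is symmetric almost everywhere. Differentiating $\langle\partial_iE,\partial_jE\rangle=\delta_{ij}$ shows that $\langle\partial_{ik}E,\partial_jE\rangle$ is antisymmetric in $i,j$. It is also symmetric in $i,k$, so it vanishes. Thus $A$ takes values in the normal space, which has dimension $m-n<n$. The identity
\[
\partial_l\langle\partial_{ik}E,\partial_jE\rangle-\partial_k\langle\partial_{il}E,\partial_jE\rangle
=\langle\partial_{ik}E,\partial_{jl}E\rangle-\langle\partial_{il}E,\partial_{jk}E\rangle
\]
holds for all smooth maps. It holds for $E$ in the sense of distributions, because the mollifications of $E$ converge in $W^{2,2}_{\mathrm{loc}}$. Its left side is zero. Hence, almost everywhere, we have the Gauss equation
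\begin{equation}\label{eq:gauss}
\langle A(v,v),A(v',v')\rangle=|A(v,v')|^2\qquad\text{for all }v,v'\in\R^n.
\end{equation}

Suppose that $\max_Bh>\max_{\partial B}h$. Let $\Gamma$ be the set of interior points at which the tangent hyperplane to the graph of $h$ lies above the whole graph. For every small $\xi\in\R^n$, the function $h(x)-\langle\xi,x\rangle$ attains its maximum in the interior. So $\nabla h(\Gamma)$ contains a ball, and the area formula gives $\int_\Gamma|\det D^2h|>0$. Since $D^2h\le0$ almost everywhere on $\Gamma$, there is a point at which $D^2h=\langle w,A\rangle$ is negative definite and the preceding conclusions hold.

At this point, let the unit vector $v$ minimize $|A(v,v)|^2$, and call the minimum $\mu$. Then $\mu>0$. Since $m-n<n$, there is a unit vector $v'$ with $A(v,v')=0$, and we may assume $\langle v,v'\rangle\ge0$. By \eqref{eq:gauss}, for $t>0$,
\[
\mu+t^4|A(v',v')|^2=|A(v+tv',v+tv')|^2\ge\mu|v+tv'|^4\ge\mu(1+2t^2).
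\]
This is false for small $t$.
\end{proof}

We can now answer Question \ref{q:dim}. The answer depends on the regularity of the embedding.

\begin{theorem}\label{thm:dimension}
For every $n\ge1$ and $2\le r\le\infty$,
\[
m(n,C^1)=n+1,\qquad m(n,C^{1,1})=m(n,C^r)=2n .
\]
In dimension $2n$, the separating embedding can be chosen smooth, defined on all of $\R^n$, and satisfying \eqref{eq:bilip}.
\end{theorem}

\begin{proof}
Given $K_1,\dots,K_l\subset B$, choose a smooth function $f$ equal to $i$ on $K_i$. Apply Theorem \ref{thm:height} on $B$ with $\epsilon=1/3$. The resulting embedding separates the sets in $\R^{2n}$ with margin $1/(3\Lambda)$. For the $C^1$ case, apply Theorem \ref{thm:nk} to $x\mapsto(x/2,\eta f(x))$, with $\eta>0$ small and with error less than $\eta/3$.

For the lower bounds, let $K_1=\partial B$ and let $K_2$ consist of the center of $B$. If $E$ separates them, then some function $\langle w,E\rangle$ with $|w|=1$ attains its maximum only in the interior of $B$. At a maximum point, $w$ is orthogonal to the $n$-dimensional range of $DE$, so $m\ge n+1$. If $E$ is of class $C^{1,1}$, Lemma \ref{lem:max} gives $m\ge2n$.
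\end{proof}

The proof of Theorem \ref{thm:height} gives no useful bound on $\Lambda$, and hence none on the margin. With about twice as many dimensions, a different construction answers Question \ref{q:margin}. It uses $n+1$ shifted families of cubes, a device borrowed from the proof of Kolmogorov's superposition theorem \cite{kolmogorov}. For comparison, no isometric map of $\R^n$ can achieve a margin larger than $\dist(K_1,K_2)$.

\begin{theorem}\label{thm:margin}
There is an absolute constant $c_1>0$ with the following property. If $K_1,K_2\subset\R^n$ and $\dist(K_1,K_2)\ge d>0$, then some smooth isometric embedding $\R^n\to\R^{4n+2}$ makes them linearly separable with margin $c_1d/(n+1)^3$.
\end{theorem}

\begin{proof}
Put $L=2n+2$. By rescaling, we may assume $d=\sqrt n\,(n+1)L$. Fix a nonzero smooth function $\psi:\R\to[0,1]$ with compact support in $(0,1)$, and put
\[
\rho(s)=\int_{-\infty}^s(1-\cos\psi),\qquad \nu(s)=\int_{-\infty}^s\sin\psi,\qquad \delta=\frac{\rho(1)}2\in\Bigl(0,\frac12\Bigr).
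\]
The curve $s\mapsto(s-\rho(s),\nu(s))$ has unit speed, and its first coordinate is strictly increasing.

On the rectangle $0\le s\le L$, $0\le y\le n$, put $\xi=s-y$ and $\eta=s+y-L+1$, and define
\[
S(s,y)=\Bigl(s-\frac{\rho(\xi)+\rho(\eta)}2,\ \ \frac{\nu(\xi)+\nu(\eta)}{\sqrt2},\ \ y+\frac{\rho(\xi)-\rho(\eta)}2\Bigr).
\]
We have $S_1-S_3=\xi-\rho(\xi)$ and $S_1+S_3-L+1=\eta-\rho(\eta)$, so $S$ is injective. Since $\xi-\eta\ge1$, at most one of $\psi(\xi)$ and $\psi(\eta)$ is nonzero. Therefore
\[
|dS|^2=\tfrac12(d\xi^2+d\eta^2)=ds^2+dy^2 .
\]
Also $\partial_sS_1>0$ and $0\le S_3-y\le\delta$, with $S_3-y=\delta$ when $s=L/2$. Near $s=0$ the map $S$ equals $(s,0,y)$, and near $s=L$ it equals $(s-2\delta,\sqrt2\,\nu(1),y)$.

Next define $\Sigma:\R\times[0,n]^{n+1}\to\R^2\times\R^{n+1}$, in the variables $(s,y_0,\dots,y_n)$, as follows. Let $jL\le s<(j+1)L$, and let $q\equiv j\pmod{n+1}$. Evaluate $S$ at $(s-jL,y_q)$. The first two coordinates of $\Sigma$ are
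\[
(S_1,S_2)+j\bigl(L-2\delta,\sqrt2\,\nu(1)\bigr).
\]
The others are $y_0,\dots,y_n$, with $y_q$ replaced by $S_3$. The pieces fit together to give a smooth isometric map. The first coordinate lies in $[j(L-2\delta),(j+1)(L-2\delta))$ and so determines $j$. Hence $\Sigma$ is injective and proper.

Start from $(x,0)\in\R^n\times\R^{n+1}$, and apply $\Sigma$ successively to $(x_p,y_0,\dots,y_n)$ for $p=1,\dots,n$, leaving the other coordinates unchanged. At each point, a step increases at most one $y_q$, by at most $\delta$, so all the steps are defined. We obtain a proper smooth isometric embedding $\R^n\to\R^{2n}\times\R^{n+1}$. Its last coordinates $y_0(x),\dots,y_n(x)$ satisfy:
\begin{enumerate}
\item[(a)] for each $x$, at least one $y_q(x)$ is zero;
\item[(b)] $y_q\ge\delta$ on every hyperplane $x_p=(j+\frac12)L$ with $j\equiv q\pmod{n+1}$.
\end{enumerate}
By (b), each component of $\{y_q<\delta\}$ lies in an open cube of side $(n+1)L$. It therefore cannot meet both $K_1$ and $K_2$. Let $s_q(x)=1$ on the components that meet $K_2$, and $s_q(x)=-1$ elsewhere. Replace each coordinate $y_q$ by the two coordinates
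\[
y_q-\delta\rho(y_q/\delta)\qquad\text{and}\qquad H_q=s_q\,\delta\,\bigl(\nu(1)-\nu(y_q/\delta)\bigr).
\]
The function $H_q$ is smooth, because it vanishes on a neighborhood of $\{y_q\ge\delta\}$. The new map is again isometric, injective and proper, and it takes values in $\R^{4n+2}$.

On $K_2$ all the $H_q$ are nonnegative, and by (a) one of them equals $\delta\nu(1)$ at each point. On $K_1$ the same holds for the functions $-H_q$. Hence the unit linear functional $(H_0+\dots+H_n)/\sqrt{n+1}$ separates the images with margin
\[
\frac{2\delta\nu(1)}{\sqrt{n+1}}\ge\frac{\delta\nu(1)\,d}{(n+1)^3}.
\]
We may take $c_1=\delta\nu(1)$.
\end{proof}

We do not know whether a margin of the form $c(n)d$ can always be achieved in $\R^{2n}$.

A neural network is at best approximately isometric, but the threshold $2n$ persists if its second derivatives are bounded. Here a DNN is an alternating composition of affine maps and a componentwise activation function $\sigma$, with no restriction on width or depth.

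\begin{theorem}\label{thm:dnn}
Let $\sigma\in C^2(\R)$ be non-polynomial, for example $\tanh$, softplus or GELU. The following statement holds if and only if $m\ge2n$.

For every closed ball $B\subset\R^n$ and all mutually disjoint compact sets $K_1,\dots,K_l\subset B$, there are $\kappa,\mu>0$ and DNNs $\Phi_k:\R^n\to\R^m$, $k=1,2,\dots$, such that
\begin{enumerate}
\item $D\Phi_k^{\mathsf T}D\Phi_k$ tends to the identity matrix uniformly on $B$;
\item $\|D^2\Phi_k\|\le\kappa$ on $B$;
\item $\Phi_k(K_1),\dots,\Phi_k(K_l)$ are linearly separable with margin $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
Networks with one hidden layer approximate every $C^2$ map on $B$ uniformly, together with its derivatives of order at most two \cite[Theorem 4.1]{pinkus}. If $m\ge2n$, apply this to the smooth embedding of Theorem \ref{thm:dimension}.

Conversely, let $K_1=\partial B$ and let $K_2$ consist of the center. Subtract constants so that each $\Phi_k$ vanishes at the center. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to an isometric map of class $C^{1,1}$. We may assume that the separating unit vectors converge too. The limit map separates $K_1$ and $K_2$ with margin $\mu$, so $m\ge2n$ by Lemma \ref{lem:max}.
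\end{proof}

We end by returning to the planar dataset of \cite[Example 4.7]{yang}.

\begin{example}
Let $K_1$ be the annulus $3\le|x|\le5$ in $\R^2$, and let $K_2$ and $K_3$ be the closed unit discs centered at $(-1,1)$ and $(1,-1)$. These classes are separated in \cite{yang} by passing through $\R^3$. Now regard them as printed on a disc $B$ of radius $5$ that cannot be stretched. By Lemma \ref{lem:max}, every $C^{1,1}$ isometric map $B\to\R^3$ sends $K_2$ and $K_3$ into the convex hull of the image of $K_1$. No plane can then separate either disc from the annulus. By Theorem \ref{thm:dimension}, separation in $\R^3$ is possible with a $C^1$ isometric embedding, whose derivative is necessarily not Lipschitz. In $\R^4$, a smooth isometric embedding of the whole plane separates all three classes by two parallel hyperplanes.
\end{example}

\end{document}
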